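# Consumer gains from market power in energy markets with affine demand: sharp bounds and extremal networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibrium models of gas and power markets are often solved twice, with and without market power, and the difference is read as harm done to consumers. Yet consumers can gain. We determine by how much, assuming convex costs and affine inverse demand with symmetric substitution effects. With $N$ Cournot traders, consumer surplus is at most $\big(\frac{3N+1}{2N+2}\big)^2$ times its competitive value, and this bound is attained. The limit $9/4$ is approached even in the classical model of $N$ independent firms selling in $M$ separate markets. There we show that the best bound is $\frac94-(2+o(1))(3\pi/n)^{2/3}$, where $n=\min\{N,M\}$. For lossless pooled networks, with any number of traders whose conduct lies between price taking and Cournot, it is $\frac94-(2+o(1))(\pi/M)^2$. We also give these constants for every lower level of market power. In two-stage stochastic markets the general bound survives when agents hedge only their costs, whereas no finite bound holds when they may hedge their profits.

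## 1 Introduction

Natural gas and electricity reach consumers through a few large sellers that share scarce fields, pipelines and storage. To assess the conduct of these sellers, one computes an equilibrium with market power and compares it with the price-taking one.

Luna, Sagastizábal and Solodov [12] make this comparison for the European gas network. In their *implicit model* demand is affine, and each trader has a market-power factor between $0$ (price taking) and $1$ (Cournot). They observe that the competitive prices are systematically lower. Their model, however, allows arbitrary linear couplings between traders, producers and infrastructure operators, so a resource withheld in one place may reappear in another. We ask how much of the observation is forced by the model: *how much can consumers, taken together, gain from market power?*

That some gain is possible is known. Hogan [9] shows that a strategic generator may lower some prices in a meshed grid. Berry et al. [3] give a supply-function example in which more competition reduces total consumer surplus. The mechanism recalls Edgeworth's taxation paradox [10] and the multimarket effects of [4].

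The worst-case analyses that we know of address other questions. Surplus and efficiency bounds for one Cournot market are given in [1], [11], and efficiency bounds for networked markets in [13]. In the work closest in spirit to ours, Harks and von Falkenhausen [8] obtain tight bounds on the losses of profit and welfare caused by a positive demand shock in multimarket Cournot competition. We are not aware of any sharp bound on the consumers' gain over perfect competition.

In this work we find such bounds for three nested classes of markets with affine demand and convex costs. For the general model the bound is exact (Theorem 1). For lossless pooled networks (Theorem 7) and for independent traders (Theorem 8), we show that the same limit is approached as the network grows, and we determine the rate together with its constant. In particular, capacity-constrained Cournot firms can leave consumers more than twice the surplus of perfect competition. Finally, the question separates the two ways of hedging risk considered in [12] (Proposition 9).

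The inequality behind Theorem 1 adapts a variational argument familiar from congestion games [7]. Layered worst-case instances are also standard there; see [5]. Our main task is to control how gains propagate from one market to the next.

Regarding notation, prices are written $p$, since $\pi$ is needed for the number. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\partial$ is the subdifferential of convex analysis. A superscript $0$ marks the competitive equilibrium. We fix an upper bound $\delta\in(0,1]$ on the market-power factors and set
$$a:=\sqrt\delta,\qquad \Lambda:=(1+a/2)^2,\qquad \mu:=1+2/a .$$

## 2 A Market with Strategic Traders

### 2.1 Agents and Equilibrium

There are $N$ traders and $M$ end markets. Trader $j$ sells $s_j\in\mathbb R^M_{\ge0}$, total sales are $Q=\sum_js_j$, and prices are $p=d-BQ$. Throughout, $B$ is symmetric and positive definite, with nonnegative entries. We write $\|v\|^2:=\langle Bv,v\rangle$. In the notation of [12], $B=-P$ and $s_j=S_T^jq_T^j$.

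All agents have convex costs and convex feasible sets. They exchange intermediate goods and services at market-clearing prices, which they take as given. Trader $j$ has a factor $\delta_j\in[0,\delta]$ and values its sales at
$$(1-\delta_j)\langle p,s_j\rangle+\delta_j\Big\langle d-B\sum_ks_k,\,s_j\Big\rangle ,$$
with $p$ exogenous. At equilibrium, the gradient of this expression in $s_j$ is $p-\delta_jBs_j$. By convexity, the trader's plan stays optimal if its sales are paid at this fixed vector.

Let $C(s)$ be the infimum of the total cost of all agents, over feasible plans that clear the intermediate markets and deliver $s=(s_j)_j$. When the agents' optimality conditions are added, intermediate payments cancel. Hence every equilibrium satisfies
$$s\in\arg\max_{s'}\Big\{\sum_j\langle p-\delta_jBs_j,s_j'\rangle-C(s')\Big\},\qquad p=d-BQ. \tag{1}$$
Comparing two solutions of (1) gives $\|Q-Q'\|^2+\sum_j\delta_j\|s_j-s_j'\|^2\le0$. So $Q$ is unique, as is well known [2].

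### 2.2 Consumer Surplus

Consumer surplus is $\frac12\|Q\|^2$. Let $s^0$ be an equilibrium of the same market with all factors set to zero. We consider instances in which both equilibria exist and $Q^0\ne0$, and study
$$R:=\|Q\|^2/\|Q^0\|^2 .$$

For example, let $p_1=14-Q_1$ and $p_2=18-Q_2$, with no costs. One trader has 4 units and serves both markets. Another has 8 units and serves only the second. Price taking gives $Q^0=(4,8)$ and a surplus of $40$. Under Cournot conduct the first trader sells $(3,1)$, which equates its marginal revenues, and the second still sells everything. The surplus rises to $45$.

## 3 Bounds for Arbitrary Convex Technologies

The gain is controlled by the concentration of the *competitive* allocation. Define
$$H:=\sum_j\delta_j\|s_j^0\|^2\big/\|Q^0\|^2 .$$
For one Cournot market this is the Herfindahl index of $s^0$. Since $B$ and the sales are nonnegative, $H\le\delta$.

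**Theorem 1 (Largest Consumer Gain).** *In the setting of Section 2, the following holds.*

1. *We have $|\sqrt R-1|\le\frac12\sqrt H$. In particular $R\le\Lambda$, and $R=\Lambda$ for an instance with one market and two traders.*
2. *If all $N$ traders have the factor $\delta$, then $R\le t_N^2$, where $t_N$ is the larger root of*
$$(t-1)^2+\frac\delta N\Big(t-\frac12\Big)^2=\frac\delta4 . \tag{2}$$
*The bound is attained for every $N$. For $\delta=1$, $t_N=\frac{3N+1}{2N+2}$.*

*Proof.* Test (1) at $s^0$, test its competitive version at $s$, and add. This gives
$$\|Q-Q^0\|^2+\sum_j\delta_j\langle Bs_j,s_j-s_j^0\rangle\le0,$$
that is,
$$\|Q-Q^0\|^2+\sum_j\delta_j\big\|s_j-\tfrac12s_j^0\big\|^2\le\tfrac H4\|Q^0\|^2 . \tag{3}$$
The first bound follows from the triangle inequality. With equal factors, the sum in (3) is at least $\frac\delta N\|Q-\frac12Q^0\|^2$. Applying the triangle inequality to both terms, the left side of (2) at $t=\sqrt R$ is at most $\delta/4$. This is the second bound.

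For attainment, take $w>1$, one market with $p=w+1-Q$, and a costless pipeline of capacity $w$. Trader 1 has factor $\delta$, has no cost, and uses $w$ units of capacity per unit sold. The other traders have factor $\delta'$, unit cost $w-1$, and use one unit of capacity. Then $s^0=(1,0,\dots,0)$ is a competitive equilibrium, with price $w$ and toll $1$.

Let $s=(s_1,u,\dots,u)\ge0$ and $y=Q-1$. If the toll $1-y-\delta'u$ is nonnegative, it supports $s$ as an equilibrium whenever
$$w(1-s_1)=(N-1)u,\qquad y+\delta s_1=w(y+\delta'u). \tag{4}$$

For item 1, take $N=2$, $\delta'=0$, $w=1+a$, $s_1=\frac12$ and $u=\frac{1+a}2$. Then $y=a/2$ and (4) holds.

For item 2 with $N\ge2$, note that $1<t_N<\frac32$. Take $\delta'=\delta$, $u=(t_N-\frac12)/N<\frac12$ and $s_1=\frac12+u$, so that $Q=t_N$ and the toll is positive. The first equation in (4) defines $w>1$. The second becomes $y^2+\delta Nu^2=\delta/4$, which is (2).

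Finally, $t_1=1$ is attained by a trader whose sales are fixed. □

*Remark 2 (Who Pays).* In the Cournot case with $N\geq2$, the construction has $w=2$. It describes two pipelines of unit capacity, where trader 1 needs both and each rival can use either. Market power raises every trader's profit and lowers the consumer price. The whole loss falls on the owners of the pipelines.

## 4 Networks of Separate Markets

The instances above use a resource that yields more in the hands of one trader than of another. We now exclude this. In Sections 4 and 5, $B=\operatorname{diag}(b_1,\dots,b_M)$.

### 4.1 Pooled Networks and Independent Traders

A *pooled network* is a finite directed graph with a root $o$, carrying one commodity without losses. Arcs leaving $o$ are producers and the other arcs are transport services. Arc $\alpha$ has flow $q_\alpha$ and convex cost $c_\alpha$. Trader $j$ buys at a node $v(j)\ne o$ and pays a convex cost $c_{jm}(s_{jm})$ to deliver to market $m$. Costs may take the value $+\infty$, which encodes nonnegativity, capacities and lack of access.

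At each node other than $o$, net inflow equals the traders' purchases. At equilibrium there are nodal prices $\lambda_v$, with $\lambda_o=0$, such that
$$\lambda_{v'}-\lambda_v\in\partial c_\alpha(q_\alpha)\ \text{ for }\alpha=(v,v'),\qquad p_m-\delta_jb_ms_{jm}-\lambda_{v(j)}\in\partial c_{jm}(s_{jm}). \tag{5}$$

The traders are *independent* if each has its own node, joined only to $o$. When all factors equal $1$, this is the multimarket Cournot model of [8], with delivery costs and capacities allowed.

Taking suprema of $R$ over all data with $\delta_j\in[0,\delta]$, we define

- $R_{\rm pool}(M)$, for pooled networks with at most $M$ markets and any number of traders;
- $R_{\rm ind}(N,M)$, for at most $N$ independent traders and at most $M$ markets.

To compare the two equilibria, set
$$y_m:=p_m^0-p_m=b_m(Q_m-Q_m^0),\qquad \theta_j:=\lambda^0_{v(j)}-\lambda_{v(j)},$$
$$h_{jm}:=s_{jm}-s_{jm}^0,\qquad \Delta_j:=\sum_mh_{jm}.$$

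**Lemma 3 (Comparison of Equilibria).** *In a pooled network,*
$$\sigma_{jm}:=(\theta_j-y_m-\delta_jb_ms_{jm})\,h_{jm}\ge0\quad\text{for all }j,m, \tag{6}$$
*and, for every nondecreasing function $\phi$ with $\phi(0)=0$,*
$$\sum_j\phi(\theta_j)\Delta_j\le0 . \tag{7}$$
*If the traders are independent, then $\theta_j\Delta_j\le0$ for each $j$.*

*Proof.* Inequality (6) is the monotonicity of $\partial c_{jm}$. Put $\vartheta_v=\lambda_v^0-\lambda_v$. For $\alpha=(v,v')$, monotonicity of $\partial c_\alpha$ gives $(\vartheta_{v'}-\vartheta_v)(q_\alpha-q_\alpha^0)\le0$. This proves the last assertion. By flow conservation, the sum in (7) equals $\sum_\alpha(\phi(\vartheta_{v'})-\phi(\vartheta_v))(q_\alpha-q_\alpha^0)$, whose terms are nonpositive. □

Part of the usual intuition is therefore valid in pooled networks.

**Proposition 4 (Small Networks).** *In a pooled network, at least one consumer price does not fall. Moreover,*
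$$R_{\rm pool}(1)=1,\qquad R_{\rm pool}(2)=\tfrac1{16}\big(a+\sqrt{a^2+16}\big)^2 .$$

*Proof.* Suppose $t:=\min_my_m>0$, and let $\phi$ equal $1$ on $[t,\infty)$ and $0$ elsewhere. By (6), $\phi(\theta_j)=1$ whenever $h_{jm}>0$. Thus $\phi(\theta_j)h_{jm}\ge h_{jm}$ for all $j,m$. Then (7) gives $\sum_m(Q_m-Q_m^0)\le0$, a contradiction. Since fixed sales give $R=1$, we get $R_{\rm pool}(1)=1$.

For $M=2$ we may assume $y_1\le0<y_2$. Take $\phi(\theta)=\min\{\max\{\theta,0\},y_2\}$. By (6),
$$\phi(\theta_j)h_{j2}\ge y_2h_{j2},\qquad \phi(\theta_j)h_{j1}\ge-\delta b_1s_{j1}\max\{-h_{j1},0\}\ge-\tfrac\delta4b_1(s_{j1}^0)^2 .$$
With $x_m=\sqrt{b_m}\,Q_m^0$, inequality (7) yields $\sqrt{b_2}(Q_2-Q_2^0)\le\frac a2x_1$. Hence
$$\|Q\|^2\le x_1^2+(x_2+\tfrac a2x_1)^2 .$$
The stated value is the largest eigenvalue of this quadratic form, and it has a positive eigenvector.

Equality can be arranged for any $x_1,x_2>0$. Take $b_1=1$, $b_2=\delta$, and two costless fields with capacities $Q_1^0,Q_2^0$. Choose the intercepts so that both prices at $Q^0$ equal a large $\bar p$. Field 1 is sold in market 1 by a trader with factor $\delta$. Both fields can be sold in market 2 by price takers. Another price taker can supply market 1 at unit cost $\bar p$. With market power, $p_1=\bar p$, half of field 1 moves to market 2, and $p_2=\bar p-\delta Q_1^0/2$. These values satisfy (5) and give equality. □

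### 4.2 The Defect of a Market

Given numbers $g_j$, to be chosen later, define
$$D_m:=\Lambda b_m(Q_m^0)^2-b_mQ_m^2+\mu\sum_j\theta_jh_{jm},\qquad T_m:=D_m+\sum_jg_j\theta_jh_{jm}.$$
We call $D_m$ the *defect* of market $m$. Summing over the markets,
$$\sum_mT_m=(\Lambda-R)\|Q^0\|^2+\sum_j(\mu+g_j)\theta_j\Delta_j . \tag{8}$$
We shall choose the $g_j$ so that the last sum is nonpositive and every $T_m$ is at least a fixed multiple of $b_m(Q_m^0)^2$.

Fix a market and drop the index $m$. Multiplying quantities by $\sqrt b$ and dividing prices by $\sqrt b$ leaves $D$ and $T$ unchanged, so assume $b=1$. Write $x=Q^0$, so that $y=Q-x=\sum_jh_j$. Substituting $\theta_jh_j=\sigma_j+(y+\delta_js_j)h_j$ and completing squares gives
$$D=\frac2a\Big(y-\frac a2x\Big)^2+\mu\sum_j\delta_j\Big(s_j-\frac{s_j^0}2\Big)^2+\frac\mu4\Big(\delta x^2-\sum_j\delta_j(s_j^0)^2\Big)+\mu\sum_j\sigma_j . \tag{9}$$
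All four terms are nonnegative. When they are small, one incumbent halves its sales and a group $J$ of entrants more than replaces the withheld supply.

**Lemma 5 (Nearly Extremal Markets).** *Suppose $|g_j|\le\gamma$ for all $j$, and $T<\gamma x^2$. If $\gamma$ is small enough, then $x>0$. Scale quantities and prices by a common factor so that $x=2$, and let trader 1 have the largest $s_j^0$. Then there is a set $J$ of other traders such that:*

*(a) $s_1^0=2-O(\gamma)$, $\ \delta_1=\delta-O(\gamma)$, $\ y=a+o(1)$, and $\theta_1=a(1+a)+o(1)$;*

*(b) $h_j>0$ and $\theta_j=a+o(1)$ for $j\in J$, and $\sum_Jh_j=1+a+o(1)$;*

*(c) $\displaystyle T\ge(1-o(1))\,\mu\sum_J\delta_jh_j^2+\sum_J(g_j-g_1)\theta_jh_j-(1+o(1))\frac{a^3}2g_1^2$.*

*The estimates refer to $\gamma\to0$ and are uniform over all instances with the given $\delta$.*

*Proof.* We have
$$|\theta_jh_j|\le\sigma_j+(|y|+\delta_js_j)|h_j| . \tag{10}$$
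By (9), $y^2=O(D+x^2)$. Therefore
$$\sum_j|\theta_jh_j|\le D/\mu+(|y|+Q)(Q+x)=O(D+x^2).$$
The hypothesis now gives $(1-O(\gamma))D<O(\gamma)x^2$. Hence $x>0$, and $D=O(\gamma)$ once $x=2$.

The third term of (9) is controlled from below by
$$\delta x^2-\sum_j\delta_j(s_j^0)^2\ge\delta x(x-s_1^0)+(\delta-\delta_1)(s_1^0)^2 .$$
So $\sum_{j\ne1}s_j^0=O(D)$ and $\delta-\delta_1=O(D)$. By the first two terms of (9), the quantities $\beta:=y-a$, $s_1-1$, $h_1+1$, and $\delta_js_j$ for $j\ne1$, are all $O(\sqrt\gamma)$. Then $\theta_1=y+\delta_1s_1+\sigma_1/h_1=a+\delta+o(1)$. This proves (a).

Let $J=\{j:h_j>0,\ \theta_j\le a+\gamma^{1/4}\}$. By (6), $\theta_j\ge y$ on $J$. Let $I$ be the set of traders outside $J\cup\{1\}$. For $j\in I$, either $h_j\le0$ and $|h_j|\le s_j^0$, or $h_j>0$ and $\sigma_j\ge\frac12\gamma^{1/4}h_j$. Together with (10), this gives
$$\sum_I\big(|h_j|+|\theta_jh_j|\big)=O(\gamma^{-1/4}D). \tag{11}$$
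Since $\sum_Jh_j=y-h_1-\sum_Ih_j$, item (b) follows.

By the definition of $D$,
$$\sum_j\theta_jh_j=\frac{D+(2+a+\beta)^2-(2+a)^2}{\mu}=2a\beta+O(D).$$
Writing $g_j=g_1+(g_j-g_1)$ and using (11), we obtain
$$T=(1+O(\gamma^{3/4}))D+2ag_1\beta+\sum_J(g_j-g_1)\theta_jh_j .$$
On $J$ we have $s_j-\frac12s_j^0\ge h_j>0$, so $D\ge\frac2a\beta^2+\mu\sum_J\delta_jh_j^2$. Inserting this and minimizing over $\beta$ gives (c). □

### 4.3 Cascades

Lemma 5 also suggests the extremal networks: the incumbents of one layer of markets should be the entrants of the next. Put
$$c_{\rm pool}:=\frac{\pi^2(1+a)^2}{2a},\qquad c_{\rm ind}:=\frac{(1+a)^2}2\big(\pi^2a(a+2)^2\big)^{1/3}.$$

**Proposition 6 (Cascades).** *There are instances indexed by $L\to\infty$, with zero costs and only capacity and access constraints, of the following two kinds.*

1. *Pooled networks with $L+1$ markets and $\Lambda-R=(c_{\rm pool}+o(1))L^{-2}$.*
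2. *Instances with $N_L\sim\frac{a^2(a+2)}{8\pi^2}L^3$ independent traders, all with factor $\delta$, with $N_L+1$ markets, and with $\Lambda-R=(c_{\rm ind}+o(1))N_L^{-2/3}$.*

*Proof.* We first describe the network. Layer $k=1,\dots,L+1$ has $K_k$ identical markets of slope $K_kb_k$, where $K_{L+1}=1$. Each market in a layer $k\le L$ has a home field of capacity $x_k/(K_k\sqrt{b_k})$. We set $x_{L+1}=0$.

The output of a field is sold at home by a trader with factor $\delta$, and in all markets of layer $k+1$ by a trader with factor $\delta'\in\{0,\delta\}$. When $\delta'=\delta$, we take these two to be one independent trader. Put $\nu_k=\delta'/K_k$.

Choose the intercepts so that all prices equal a large $\bar p$ when each market consumes exactly its home capacity. This is a competitive equilibrium, and $\|Q^0\|^2=\sum_kx_k^2$.

Next, take numbers $0<r_k<x_k$ and $e_{k+1}>0$ for $k\le L$. Set $e_1=r_{L+1}=0$, $\ z_k=e_k-r_k$, and
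$$b_1=1,\qquad \sqrt{b_{k+1}}=\sqrt{b_k}\,e_{k+1}/r_k .$$
Let each field in layer $k$ export the fraction $r_k/x_k$ of its capacity, spread evenly over the next layer. Prices in layer $k$ then fall by $\sqrt{b_k}\,z_k$. The field's marginal revenue is below $\bar p$ by $\sqrt{b_k}(z_k+\delta(x_k-r_k))$ at home, and by $\sqrt{b_{k+1}}(z_{k+1}+\nu_ke_{k+1})$ abroad. These two amounts agree if, for some numbers $f_k$,
$$r_k\big(z_k+\delta(x_k-r_k)\big)=f_k^2=e_{k+1}(z_{k+1}+\nu_ke_{k+1}),\qquad k=1,\dots,L. \tag{12}$$
For large $\bar p$ the common marginal revenue is positive, so (12) gives an equilibrium.

We solve (12) with $f_k=f(k/(L+1))$ and the following data.

- For item 1: $f(u)=\sin\pi u$, $\ \delta'=0$ and $K_k=1$.
- For item 2: $f(u)=\sin^2\pi u$, $\ \delta'=\delta$ and $K_k=32+\lfloor\xi L^2f_k\rfloor$ for $k\le L$, where $\xi=a^2(a+2)/(4\pi^2)$.

In the end layers take $r_1=f_1$, $\ x_1=(1+2/\delta)f_1$ and $e_{L+1}=f_L/\sqrt{1+\nu_L}$. For $2\le k\le L$ take
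$$r_k=f_k/\sqrt{t_k+\delta},\qquad x_k=2r_k,\qquad e_k=(1+t_k)r_k .$$
Then (12) reduces to
$$F(t_k,\nu_{k-1})=\rho_k:=\frac{f_{k-1}^2}{f_k^2},\qquad\text{where}\quad F(t,\nu):=(1+t)\,\frac{(1+\nu)t+\nu}{t+\delta}.$$
Here $(\rho_k,\nu_{k-1})$ lies in the rectangle $[\frac1{16},16]\times[0,\frac\delta{32}]$. For such $\nu$ we have $F(0,\nu)\le\frac1{32}$, $\ \partial_tF>0$ for $t\ge0$, and $F\to\infty$ as $t\to\infty$. So there is a unique solution $t_k>0$, smooth in $(\rho_k,\nu_{k-1})$ on the rectangle. Since $F(a,0)=1$ and $\partial_tF(a,0)=2/(1+a)$,
$$t_k-a=\tfrac{1+a}2(\rho_k-1)+O\big((\rho_k-1)^2+\nu_{k-1}\big). \tag{13}$$

It remains to compute $R$. Each field produces the same amount in both equilibria, so $\sum_j\theta_j\Delta_j=0$. By (8) with $g=0$, the total defect is $(\Lambda-R)\|Q^0\|^2$. All $\sigma_{jm}$ vanish. By (9), the two end layers contribute $O(f_1^2+f_L^2)=O(L^{-2})$, and any other layer contributes
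$$\frac{f_k^2}{t_k+\delta}\Big[\frac2a(t_k-a)^2+\mu\nu_{k-1}(1+t_k)^2\Big].$$

The quantities $Lf_k(\rho_k-1)$ and $L^2f_k\nu_{k-1}$ are bounded uniformly in $k$ and $L$. By (13), so is $Lf_k(t_k-a)$. As $k/L\to u\in(0,1)$,
$$t_k\to a,\qquad Lf_k(t_k-a)\to-(1+a)f'(u),\qquad L^2f_k^2\nu_{k-1}\to\delta'f(u)/\xi .$$
Also $\|Q^0\|^2\sim\frac{4L}{a+\delta}\int_0^1f^2$. Bounded convergence now yields
$$L^2(\Lambda-R)\to\frac{(1+a)^2}4\cdot\frac{\frac2a\int_0^1f'^2+\frac{\mu\delta'}\xi\int_0^1f}{\int_0^1f^2}.$$

For item 1 the limit is $c_{\rm pool}$. For item 2, $\int f'^2=\pi^2/2$, $\int f=\frac12$ and $\int f^2=\frac38$, so the limit is $4c_{\rm pool}$. Finally, $N_L=\sum_{k\le L}K_k\sim\xi L^3/2$ and $4c_{\rm pool}(\xi/2)^{2/3}=c_{\rm ind}$. □

The profiles $\sin\pi u$ and $\sin^2\pi u$ are the extremal functions of Wirtinger's inequality and of the one-dimensional Nash inequality [6]. This motivated their choice, although neither inequality is used below.

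## 5 Sharp Bounds for Large Networks

We now show that no network does asymptotically better than a cascade. In both proofs the traders are ranked by the fall $\theta_j$ in their purchase price, and $g_j$ is a decreasing function of the rank.

### 5.1 Pooled Networks

**Theorem 7 (Pooled Networks).** *For fixed $\delta\in(0,1]$, as $M\to\infty$,*
$$R_{\rm pool}(M)=\Lambda-(c_{\rm pool}+o(1))M^{-2}.$$
*For $\delta=1$ this is $\frac94-(2+o(1))(\pi/M)^2$.*

*Proof.* The lower bound is item 1 of Proposition 6. For the upper bound, fix $0<c<c_{\rm pool}$ and consider the differential equation
$$-a(1+a)G'=4c+\tfrac{a^3}2G^2 . \tag{14}$$
By separation of variables, its maximal solutions are defined on intervals of length $(c_{\rm pool}/c)^{1/2}>1$. Fix a solution $G$ on $[0,1]$.

Given an instance, let $U$ be the union of the intervals $[y_m,(1+a)y_m]$ over the markets with $y_m>0$. Define
$$\tau(\theta):=\frac1{M\log(1+a)}\int_{U\cap(-\infty,\theta]}\frac{dt}t\in[0,1],\qquad g_j:=\frac{G(\tau(\theta_j))}M .$$
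The function $\phi(\theta)=\theta\,\big(\mu+G(\tau(\theta))/M\big)$ is locally Lipschitz, with $\phi'\ge\mu-O(1/M)$ almost everywhere. For large $M$ it is increasing, and (7) shows that the last sum in (8) is nonpositive. It therefore suffices to prove, uniformly over markets and instances, that
$$T_m\ge(c-o(1))M^{-2}\,b_m(Q_m^0)^2 . \tag{15}$$

Let $\gamma=(1+\max|G|)/M$. If $T_m\ge\gamma b_m(Q_m^0)^2$, then (15) holds for large $M$. Otherwise Lemma 5 applies. Its rescalings preserve ratios of prices, so
$$\theta_1/y_m=1+a+o(1),\qquad \theta_j/y_m=1+o(1)\quad(j\in J).$$
Since $[y_m,(1+a)y_m]\subset U$, the rank $\tau_1$ of trader 1 exceeds that of each $j\in J$ by $(1+o(1))/M$. Hence $g_j-g_1=(-G'(\tau_1)+o(1))M^{-2}$. In the units of the lemma, where $x^2=4$, items (b) and (c) give
$$M^2T\ge-a(1+a)G'(\tau_1)-\tfrac{a^3}2G(\tau_1)^2-o(1)=4c-o(1),$$
by (14). This is (15). Letting $c\uparrow c_{\rm pool}$ completes the proof. □

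### 5.2 Independent Traders

Independent traders face a further obstacle. An entrant with market power restrains its own sales, so a nearly extremal market needs many entrants, each of which must release supply elsewhere. A given number of traders must then be divided between the length and the width of the cascade.

**Theorem 8 (Independent Traders).** *For fixed $\delta\in(0,1]$, as $n:=\min\{N,M\}\to\infty$,*
$$R_{\rm ind}(N,M)=\Lambda-(c_{\rm ind}+o(1))\,n^{-2/3}.$$
*The same formula holds if all traders are required to have the factor $\delta$, zero costs, and only capacity and access constraints. For Cournot traders it reads $\frac94-(2+o(1))(3\pi/n)^{2/3}$.*

*Proof.* For the lower bound, use item 2 of Proposition 6 with the largest $L$ such that $N_L+1\le n$. Then $N_L\sim n$.

For the upper bound, fix $0<c<c_{\rm ind}$. Put $A=\mu\delta(1+a)^2$ and $A'=a(1+a)$, and consider
$$-4AA'G'=\big(4c+\tfrac{a^3}2G^2\big)^2 . \tag{16}$$
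Its maximal solutions are defined on intervals of length
$$\int_{\mathbb R}\frac{4AA'\,dG}{(4c+a^3G^2/2)^2}=\frac{\pi\sqrt{2a}\,(a+2)(1+a)^3}{4c^{3/2}}=\Big(\frac{c_{\rm ind}}c\Big)^{3/2}>1 .$$
Fix a solution $G$ on $[0,1]$. Note that $-G'$ is bounded away from zero.

Call $j$ a *leader* if $\delta_j\ge\delta-n^{-1/6}$ and $s_{jm}^0>\frac12Q_m^0$ for some $m$. There are at most $n$ leaders. Define
$$\tau_j:=\tfrac1n\,\#\big\{\text{leaders }i:(1+\tfrac a2)\theta_i\le\theta_j\big\},\qquad
g_j:=\begin{cases}n^{-1/3}G(\tau_j)&\text{if $j$ is a leader,}\\ n^{-1/3}(G(0)+1)&\text{otherwise.}\end{cases}$$
For large $n$ all $\mu+g_j$ are positive, so the last sum in (8) is nonpositive by Lemma 3. It suffices to prove, uniformly, that
$$T_m\ge(c-o(1))\,n^{-2/3}\,b_m(Q_m^0)^2 . \tag{17}$$

Let $\gamma=n^{-1/3}(1+\max|G|)$. As before, we may assume that Lemma 5 applies, and we use its units. We may also assume $T\le4cn^{-2/3}$, since otherwise (17) holds. By (a), trader 1 is a leader.

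Let $J'$ be the set of leaders in $J$, and let $K=|J'|$. Take $j\in J'$. Since $\theta_j<\theta_1$, every leader counted in $\tau_j$ is counted in $\tau_1$. By (a) and (b), every member of $J'$ is counted in $\tau_1$ but not in $\tau_j$. Thus $\tau_j\le\tau_1-K/n$, and
$$g_j-g_1\ge\begin{cases}n^{-1/3}\big(G(\tau_1-K/n)-G(\tau_1)\big),&j\in J',\\ n^{-1/3},&j\in J\setminus J'.\end{cases} \tag{18}$$

So all terms of $\sum_J(g_j-g_1)\theta_jh_j$ are nonnegative. By (c) and the assumed bound on $T$, their sum is $O(n^{-2/3})$. The second line of (18) then gives $\sum_{J\setminus J'}h_j=O(n^{-1/3})$. Consequently $\sum_{J'}h_j=1+a+o(1)$, and $K\ge1$. The first line of (18) now gives $K/n=O(n^{-1/3})$. By uniform continuity of $G'$,
$$\sum_J(g_j-g_1)\theta_jh_j\ge(1-o(1))\,A'K\,|G'(\tau_1)|\,n^{-4/3}.$$
Leaders have $\delta_j=\delta-o(1)$, so the Cauchy–Schwarz inequality gives
$$\mu\sum_{J'}\delta_jh_j^2\ge(1-o(1))\,A/K .$$

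Insert both bounds in (c). The inequality of arithmetic and geometric means eliminates $K$, and (16) yields
$$n^{2/3}\,T\ge2\sqrt{AA'|G'(\tau_1)|}-\tfrac{a^3}2G(\tau_1)^2-o(1)=4c-o(1).$$
This is (17). Letting $c\uparrow c_{\rm ind}$ completes the proof. □

## 6 Risk-Averse Agents

We return to the general model, now in two stages with finitely many scenarios of positive probability. Investment precedes the scenario $\omega$. In each scenario $p(\omega)=d(\omega)-B(\omega)Q(\omega)$, with $B(\omega)$ as in Section 2. The ratio $R$ refers to expected consumer surplus.

Following [12], each agent has a coherent risk measure and can use it in two ways.

- Under *cost hedging*, the measure is applied to operating costs, while receipts and payments are taken in mean. This is the form of problem (42) in [12], which is derived there from the risk-averse game. We also take the market-power term in mean.
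- Under *profit hedging*, the measure is applied to the net loss, as in problem (33) of [12].

**Proposition 9 (Cost Hedging versus Profit Hedging).** *Under cost hedging, the bounds of Theorem 1 hold for all coherent risk measures, with squared norms taken in expectation. Under profit hedging, $R$ is unbounded for every $\delta\in(0,1]$. This happens already with two equally likely scenarios, one risk-neutral trader with factor $\delta$, and one price taker using $AV@R_{1/2}$.*

*Proof.* Under cost hedging, treat each pair of a market and a scenario as one market. Multiply $d(\omega)$ and $B(\omega)$ by the probability of $\omega$. Risk-adjusted costs are convex and expected payments between agents cancel. Hence (1) holds, and Theorem 1 applies.

For profit hedging, let the prices in the two scenarios be $p_1=2-Q_1$ and $p_2=\ell(2-Q_2)$, where $\ell\ge1$. The risk-neutral trader has unlimited free supply in scenario 1 and none in scenario 2. The price taker builds $z\ge0$ at unit cost $I=\delta/(1+\delta)$ and must sell $z$ in both scenarios. Its risk measure selects the worse scenario, so it maximizes $z(\min\{p_1,p_2\}-I)$.

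Without market power, the first trader's problem has a solution only if $p_1\le0$. Hence $z=0$ and $Q^0=(2,0)$, and the expected surplus is $1$.

With market power, $z\ge2$ is not optimal because prices would be nonpositive. For $z<2$ we have $p_1=I(2-z)\le p_2$, and the price taker's optimality forces $z=1$. The expected surplus is then at least $\ell/4$, which is unbounded in $\ell$. □

In this example, withholding supply during a glut insures the investor, whose capacity then serves the scenario in which energy is most valuable. Under cost hedging, receipts are valued in mean and this insurance plays no role.

## Concluding Remarks

Higher prices under market power are a feature of particular data, and the implicit model does not imply them. Under the assumptions of Section 2, the model does imply $|\sqrt R-1|\le\frac12\sqrt H$, a bound that can be evaluated from the competitive solution and the market-power factors alone.

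Our bounds describe the worst case. The cascades use demand slopes of very different magnitudes, and we make no claim that calibrated networks come close to them. Three questions remain open: the exact values of $R_{\rm pool}(M)$ for $M\ge3$, the exact values of $R_{\rm ind}(N,M)$ for $N,M\ge2$, and the corresponding bounds for nonlinear demand.
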